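\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ecl}{\mathcal{E}}
\newcommand{\Ccl}{\mathcal{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering by Robust Estimation without Gaussianity or Unimodality: an Exact Condition on the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the clustering of measurements collected by sensors whose noise distributions are unknown and may all differ. Pastor, Dupraz and Socheleau showed that, under Gaussian noise, the centroids of well separated clusters are asymptotically the only local fixed points of a kernel-weighted mean of the data. We extend this theorem to every noise of the form $BU$, where $U$ is uniform on the unit sphere of $\R^p$ and $B$ is an arbitrary random matrix. The model covers Gaussian noise with any covariance, elliptical noise, circular complex noise, and their independent sums and mixtures. It requires no density, moment or unimodality. When $p$ does not exceed the dimension, the theorem holds for all such noises if and only if the kernel $w$ makes $u^{p/2}w(u)$ strictly increasing. For one such kernel, we prove a finite-sample version with explicit constants that do not depend on the dimension. Under moment conditions, the bias at separation $\Delta$ is $O(\Delta^{1-p})$, and $K\leq p$ well separated clusters give exactly $K$ stable fixed points in the whole space. The exponent and the bound on $K$ are both sharp.
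\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors deployed in the field rarely see thermal noise alone. Interference, impulsive disturbances and differences in hardware give each sensor its own noise distribution, which is unknown and may have heavy tails. This distribution need not even be unimodal. For instance, a strong interferer with constant amplitude and random phase spreads the measurements over a ring and leaves almost none of them near the signal. We are interested in clustering such measurements when the number $K$ of clusters is unknown.

Pastor, Dupraz and Socheleau~\cite{PDS17} estimate the centroids by the fixed points of a weighted mean $h_N$ of the $N$ measurements. This is the mean-shift function~\cite{FH75,CM02}, with the p-value of a Wald test as its kernel. Their main result~\cite[Proposition~1]{PDS17} concerns white Gaussian noise of known variance. It states that a centroid is the only fixed point in its neighborhood when first $N$, and then the distances between centroids, tend to infinity. The statement was carried over to compressed measurements in~\cite{DPS18}. The most general version that we know is due to Pastor, Dupraz, Hbilou and Ansel~\cite[Theorem~1]{PDHA26}. It covers Gaussian noise whose covariance varies between sensors and is not exactly known, and it also allows sensor-dependent matrices in the weighted mean. These three results are asymptotic and assume Gaussian noise. Other analyses of mean shift consider spherical Gaussian clusters~\cite{HFS17}, or define the clusters through the modes of the density~\cite{ACSW15}. In the example of the ring, the centroid is not a mode.

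There is a classical obstacle to going further. In order to ignore remote clusters, the score function must vanish at infinity. On the real line, Freedman and Diaconis~\cite{FD82} showed that such M-estimators can be inconsistent under symmetric noise that is not unimodal; see also~\cite{Mizera94}. In higher dimension, the uniqueness results known to us restrict the shape of the distribution, through unimodality conditions~\cite{Anderson55,TT00} or a regularity condition~\cite{KT01}. Estimating a scatter matrix jointly with the location gives uniqueness for very general data~\cite{KT91}, but an equation with a single solution cannot locate $K$ centroids.

In this paper, we show that rotational randomness in the noise can replace unimodality. We consider noise vectors that are random linear images of a uniform point on the unit sphere of $\R^p$. The case $p=1$ gives all symmetric distributions, the case $p=2$ asks only for a uniform phase, and centered Gaussian distributions satisfy the assumption for every $p$. In dimension $d\geq p$, we prove that the fixed-point theorem holds on this whole class exactly when $u^{p/2}w(u)$ is strictly increasing, where $w$ is the kernel. No kernel with a vanishing score satisfies this condition for $p=1$. For $p\geq2$, the p-value of an $F$-test does. We also show that the Wald kernel itself works if and only if $p\geq d+2$, which contains the theorem of~\cite{PDS17}.

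We then remove both limits from the theorem. For a Student kernel, we give explicit conditions under which $h_N$ has a single fixed point in a large ball around each centroid, and under which the iteration converges from every point of that ball. The error bound decreases with the separation at the best rate that a valid kernel can achieve. Finally, we determine for how many clusters spurious stable fixed points can be excluded in the whole space.

The proofs rest on an inequality for averages over ellipsoids. It extends Newton's theorem that an ellipsoidal shell exerts no force in its interior~\cite{Kellogg29}, and we obtain it by a M\"obius transformation of the sphere followed by reflections. M\"obius transformations were used for Cauchy estimation in~\cite{McCullagh96}, and homogeneous coordinates for M-estimation in~\cite{KT91}. For the Student kernel, the same computation yields a closed formula of a type that goes back to Green~\cite{Green35}. We have not found the inequality for general kernels, or the resulting characterization, in the literature.

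The signal model is given in Section~\ref{sec:model}. The results are stated and proved in Section~\ref{sec:theory}, with the lemmas deferred to the appendices. Section~\ref{sec:algo} discusses their use in clustering algorithms, and Section~\ref{sec:conclusion} concludes.

\section{Signal model}\label{sec:model}

The sensors $1,\ldots,N$ are divided into $K\geq2$ clusters $\Ccl_1,\ldots,\Ccl_K$ of sizes $N_1,\ldots,N_K$, with distinct centroids $\theta_1,\ldots,\theta_K\in\R^d$. We set $\Delta_i=\min_{k\neq i}\|\theta_k-\theta_i\|$. Given an integer $p\geq1$, sensor $n\in\Ccl_k$ observes
\begin{equation}\label{eq:model}
Y_n=\theta_k+X_n,\qquad X_n=B_nU_n ,
\end{equation}
where $U_n$ is uniform on the unit sphere of $\R^p$ and $B_n$ is a random $d\times p$ matrix. All the $B_n$ and $U_n$ are independent. The distribution of $B_n$ is arbitrary and may change with $n$. The clusters, their number and the noise distributions are unknown.

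We write $\Ecl_p$ for the class of noise distributions allowed by~\eqref{eq:model}, and $U$ for a generic copy of $U_n$. A uniform point on the sphere of $\R^{p+1}$ is uniform on the sphere of a random hyperplane, so that $\Ecl_{p+1}\subset\Ecl_p$. The following examples show the extent of these classes.
\begin{itemize}
\item The class $\Ecl_1$ consists of all distributions that are symmetric about $0$.
\item The class $\Ecl_2$ contains every signal $a\cos\varphi+b\sin\varphi$ with a uniform phase $\varphi$ independent of the vectors $a$ and $b$. In particular, it contains every circularly symmetric complex noise.
\item The class $\Ecl_d$ contains every centered elliptical distribution, whatever its shape matrix and radial distribution.
\item A centered Gaussian distribution with any covariance matrix belongs to $\Ecl_p$ for all $p$.
\end{itemize}
Each class is closed under mixtures and linear maps. It is also closed under independent sums, because $B_1U_1+B_2U_2$ is distributed as $(B_1+B_2O)U$, where $O$ is an independent uniform orthogonal matrix. A centroid may therefore fluctuate at random, as envisaged in the conclusion of~\cite{PDS17}, provided that the fluctuation belongs to $\Ecl_p$.

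In asymptotic statements, we assume that $\liminf_N N_k/N>0$ for each $k$, and that the sequence $(B_n)$ is tight, that is, $\sup_n\Pb[\|B_n\|>r]\to0$ as $r\to\infty$. Tightness is automatic when the $B_n$ have finitely many different distributions.

\section{Theoretical framework}\label{sec:theory}

We first recall the estimation function and introduce a family of kernels that contains the Wald kernel. We then analyze the fixed points in the limit considered in~\cite{PDS17}, at finite sample size and separation, and far from the centroids.

\subsection{M-estimation of the centroids}

We call \emph{kernel} a continuous function $w:[0,\infty)\to(0,\infty)$ whose score $\Psi(z)=w(\|z\|^2)z$ is continuously differentiable on $\R^d$ and tends to $0$ at infinity. Both $w$ and $\Psi$ are then bounded. As in~\cite{PDS17}, the centroids are estimated by the fixed points of
\begin{equation}\label{eq:h}
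h_N(x)=\frac{\sum_{n=1}^N w(\|Y_n-x\|^2)Y_n}{\sum_{n=1}^N w(\|Y_n-x\|^2)}=x-\frac{M_N(x)}{V_N(x)},
\end{equation}
where
\[
M_N(x)=\frac1N\sum_{n=1}^N\Psi(x-Y_n),\qquad V_N(x)=\frac1N\sum_{n=1}^N w(\|x-Y_n\|^2).
\]
At a fixed point, the Jacobian matrix of $h_N$ is the symmetric matrix $Dh_N=I-DM_N/V_N$. The fixed point is \emph{stable} if all the eigenvalues of this matrix have modulus less than $1$, and \emph{unstable} if one of them has modulus greater than $1$. For a deterministic $d\times p$ matrix $B$, we also set
\[
m_B(x)=\E[\Psi(x-BU)],\qquad v_B(x)=\E[w(\|x-BU\|^2)].
\]

\subsection{Wald and Fisher p-value kernels}\label{subsec:kernels}

The Wald kernel of~\cite{PDS17} is $w_\infty(u)=\Pb[\chi^2_d>u/2]$. If the noise variance is replaced by an independent estimate with $\nu>1$ degrees of freedom, the Wald test becomes an $F$-test, whose p-value is
\begin{equation}\label{eq:fisher}
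w_\nu(u)=\Pb\left[\frac{\chi^2_d}{\chi^2_\nu/\nu}>\frac u2\right]=\E\big[F_\nu(2\nu\chi^2_d/u)\big].
\end{equation}
Here the two chi-squared variables are independent, and $F_\nu$ is the distribution function of $\chi^2_\nu$. The ratio $F_\nu(s)/s^{\nu/2}$ is proportional to $\int_0^1r^{\nu/2-1}e^{-sr/2}\,\dd r$, which is bounded and strictly decreasing in $s$. Hence $u^{\nu/2}w_\nu(u)$ increases strictly to a finite limit. Each $w_\nu$ with $1<\nu\leq\infty$ is a kernel.

\subsection{Fixed points analysis}

We say that a kernel is \emph{valid for $\Ecl_p$} if, for every model of Section~\ref{sec:model}, every $i$ and every $\theta\in\R^d$,
\begin{equation}\label{eq:valid}
\lim_{\Delta_i\to\infty}\Big(\limsup_{N\to\infty}\|h_N(\theta)-\theta\|\Big)=0\quad\text{if and only if}\quad\theta=\theta_i .
\end{equation}
The inner limit is almost surely equal to a constant. In the outer limit, $\theta$, $\theta_i$ and the noise are held fixed. Property~\eqref{eq:valid} is the conclusion of~\cite[Proposition~1]{PDS17}, with an upper limit because the noise distributions may vary with $n$.

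\begin{Proposition}\label{prop:main}
Let $w$ be a kernel, and set $\ell(u)=u^{p/2}w(u)$.
\begin{enumerate}
\item[(i)] If $p\leq d$, then $w$ is valid for $\Ecl_p$ if and only if $\ell$ is strictly increasing.
\item[(ii)] If $p=d+1$, then $w$ is valid for $\Ecl_p$ when $\ell$ is strictly increasing, and is not valid when $\ell$ tends to $0$ at infinity.
\item[(iii)] If $p\geq d+2$, then $w$ is valid for $\Ecl_p$.
\end{enumerate}
In particular, for $1<\nu\leq\infty$, the kernel $w_\nu$ is valid for $\Ecl_p$ if and only if $\nu\leq p$ or $p\geq d+2$.
\end{Proposition}

\begin{IEEEproof}
Set $x=\theta-\theta_i$. By the strong law of large numbers for independent bounded variables, $M_N(\theta)-\E M_N(\theta)$ and $V_N(\theta)-\E V_N(\theta)$ tend to $0$ almost surely. By tightness, and since $\liminf N_i/N>0$, the quantity $\E V_N(\theta)$ lies for large $N$ between two positive constants that do not depend on the other centroids. By tightness again, and since $\Psi$ vanishes at infinity, the contribution of the other clusters to $\E M_N(\theta)$ tends to $0$ as $\Delta_i\to\infty$, uniformly in $N$. Therefore, the double limit in~\eqref{eq:valid} is zero if and only if
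\begin{equation}\label{eq:reduced}
\lim_{N\to\infty}\frac1N\sum_{n\in\Ccl_i}\E[m_{B_n}(x)]=0 .
\end{equation}
This holds for $x=0$, because $U$ is symmetric and $\Psi$ is odd.

\emph{Sufficiency.} Let $x\neq0$. If $\ell$ is strictly increasing, Lemma~\ref{lem:key} in Appendix~\ref{app:ellipsoids} gives $\ip{m_B(x)}{x}>0$ for every $B$. If $p\geq d+2$, Lemma~\ref{lem:anderson} in Appendix~\ref{app:anderson} gives the same inequality. The function $B\mapsto\ip{m_B(x)}{x}$ is continuous, so that it has a positive minimum on each compact set. Tightness then yields $\inf_n\ip{\E[m_{B_n}(x)]}{x}>0$, and~\eqref{eq:reduced} fails. Thus $w$ is valid.

\emph{Necessity.} To show that $w$ is not valid, it suffices to find $B$ and $x\neq0$ such that
\begin{equation}\label{eq:bad}
m_B(x)=-\mu x\quad\text{with }\mu\geq0 .
\end{equation}
Indeed, $m_0(x)=w(\|x\|^2)x$. If each $B_n$ equals $B$ with probability $w(\|x\|^2)/(w(\|x\|^2)+\mu)$ and equals $0$ otherwise, then~\eqref{eq:reduced} holds at this nonzero $x$.

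Suppose that $p\leq d$ and that $\ell$ is not strictly increasing. Then $\ell'\leq0$ on some interval $[(r-s)^2,(r+s)^2]$ with $0<s<r$. Regard $\R^p$ as a coordinate subspace of $\R^d$ and take $BU=rU$. The restriction of $m_B$ to $\R^p$ is a radial vector field on $\R^p$. The divergence of the restriction of $\Psi$ to $\R^p$, at a point with $\|z\|^2=u$, is
\[
p\,w(u)+2u\,w'(u)=2u^{1-p/2}\ell'(u).
\]
Hence $m_B$ has nonpositive divergence on the ball of radius $s$ of $\R^p$. Its flux through the boundary of this ball is nonpositive, which gives~\eqref{eq:bad} with $\|x\|=s$.

Suppose now that $p=d+1$, that $\ell$ tends to $0$, and that~\eqref{eq:bad} never holds. For $\tau>0$, let $BU$ be $\sqrt\tau$ times the first $d$ coordinates of $U$. The field $m_B$ is radial, so that it points outward and has nonnegative divergence at $0$. The density of $\|BU\|^2$ is proportional to $u^{d/2-1}(\tau-u)^{-1/2}$ on $(0,\tau)$. With $g(u)=u^{d/2}w(u)$, we thus have
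\[
\int_0^\tau g'(u)(\tau-u)^{-1/2}\,\dd u\geq0\quad\text{for all }\tau>0 .
\]
Since $g(0)=0$, integration in $\tau$ and Fubini's theorem show that
\[
\int_0^\tau\frac{g(u)}{\sqrt{\tau-u}}\,\dd u=\int_0^1\frac{\ell(\tau s)}{\sqrt{s(1-s)}}\,\dd s
\]
is nondecreasing in $\tau$. But this quantity is positive and tends to $0$ as $\tau\to\infty$, a contradiction.

The last assertion follows from Section~\ref{subsec:kernels}: the function $u^{p/2}w_\nu(u)$ is strictly increasing when $\nu\leq p$, and tends to $0$ when $\nu>p$.
\end{IEEEproof}

Statement (iii), with the Wald kernel and standard Gaussian noise, is~\cite[Proposition~1]{PDS17}. It is the easy case, because the noise is then a mixture of unimodal distributions and Anderson's inequality applies. The main statement is (i), where unimodality is not available. For $p=1$, it requires $\|\Psi(z)\|$ to increase with $\|z\|$, which no kernel does. This is the obstacle found in~\cite{FD82}. For $p=2$ it is already met by $w_2$, so that a uniform phase is enough to remove the obstacle.

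\subsection{Fixed points at finite sample size and separation}\label{subsec:finite}

We now let $p\geq2$ and use the Student kernel
\begin{equation}\label{eq:student}
w(u)=(1+u/p)^{-p/2},
\end{equation}
which is valid for $\Ecl_p$ by Proposition~\ref{prop:main}. For $d=2$, it equals $w_p(2u)$. Any other bandwidth is obtained by rescaling the data. Set
\[
\omega(r)=\sup_{\|z\|\geq r}\max\{\|\Psi(z)\|,\|D\Psi(z)\|\},\qquad r\in\R .
\]
By Lemma~\ref{lem:conc} in Appendix~\ref{app:conc}, we have $\omega\leq1$, and $\omega(r)\leq p(1+r^2/p)^{(1-p)/2}$ for $r\geq0$. Given $\gamma\in(0,1)$, we define
\begin{align*}
a_i&=\frac1N\sum_{n\in\Ccl_i}\E\big[\det(I+B_nB_n^\T/p)^{-3/2}\big],\\
\eta&=\frac{4\big(1+\sqrt{2\log(1/\gamma)}\big)}{\sqrt N},\qquad
\varepsilon_i=\eta+\frac1N\sum_{n\notin\Ccl_i}\E\big[\omega(\Delta_i/2-\|X_n\|)\big].
\end{align*}
The number $a_i$ measures the attraction of cluster $i$, and always lies in $(0,N_i/N]$. The number $\varepsilon_i$ adds the sampling error $\eta$ to the influence of the other clusters.

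\begin{Proposition}\label{prop:finite}
For the kernel~\eqref{eq:student}, the following holds with probability at least $1-\gamma$, simultaneously for all $i$ and all $R\in[1,\Delta_i/2]$ such that
\begin{equation}\label{eq:cond}
\varepsilon_i\leq\frac{N a_i^2}{10N_i},\qquad a_i\,w(R^2)\geq4\eta,\qquad a_i\,R\,w(R^2)>2\varepsilon_i .
\end{equation}
The function $h_N$ has exactly one fixed point $\widehat\theta_i$ in the closed ball with center $\theta_i$ and radius $R$. This fixed point is stable, the iterates of $h_N$ converge to it from every point of the ball, and
\begin{equation}\label{eq:error}
\|\widehat\theta_i-\theta_i\|\leq4\varepsilon_i/a_i .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
We work on the event of Lemma~\ref{lem:conc}. We take $\theta_i=0$ and write $a=a_i$, $\varepsilon=\varepsilon_i$ and $\psi(r)=rw(r^2)$. Let $M$ and $V$ be the contributions of cluster $i$ to $\E M_N$ and $\E V_N$. Averaging Lemma~\ref{lem:student} of Appendix~\ref{app:ellipsoids} over the matrices $B_n$ gives $V(x)\geq aw(\|x\|^2)$ and
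\begin{equation}\label{eq:pull}
\ip{M(x)}{x}\geq aw(\|x\|^2)\|x\|^2,\qquad\|V(x)x-M(x)\|\leq\big(V(x)-aw(\|x\|^2)\big)\|x\| .
\end{equation}
For $\|x\|\leq R$ and $n\notin\Ccl_i$, we have $\|x-Y_n\|\geq\Delta_i/2-\|X_n\|$. Hence, on the ball of radius $R$,
\begin{equation}\label{eq:perturb}
\|M_N-M\|\leq\varepsilon,\qquad\|DM_N-DM\|\leq\varepsilon,\qquad V_N\geq V-\eta .
\end{equation}

We first locate the fixed points. The last inequality implies $V+|V_N-V|\leq V_N+2\eta$. From $V_Nh_N=(Vx-M)+(V_N-V)x-(M_N-M)$ and the second condition in~\eqref{eq:cond}, we get, for $\|x\|\leq R$,
\begin{equation}\label{eq:inward}
V_N(x)\big(\|h_N(x)\|-\|x\|\big)\leq\varepsilon+\big(2\eta-aw(\|x\|^2)\big)\|x\|\leq\varepsilon-\frac a2\psi(\|x\|).
\end{equation}
Set $r_0=4\varepsilon/a$. The first condition in~\eqref{eq:cond} gives $\varepsilon\leq a/10$, so that $r_0\leq0.4$ and $w(r_0^2)\geq e^{-r_0^2/2}>0.9$. Thus $a\psi/2>\varepsilon$ at $r_0$, and the same holds at $R$ by the third condition. Since $\psi$ first increases and then decreases, it holds on all of $[r_0,R]$. Therefore $\|h_N(x)\|<\|x\|$ whenever $r_0\leq\|x\|\leq R$, and every fixed point in the ball satisfies~\eqref{eq:error}. For $\|x\|\leq r_0$, we have $V_N(x)\geq0.8a$, and~\eqref{eq:inward} gives $\|h_N(x)\|\leq2r_0\leq R$. Hence $h_N$ maps the ball of radius $R$ into itself.

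We next prove uniqueness. Since $M(0)=0$, it follows from~\eqref{eq:pull} that $DM(0)\succeq aI$. By Lemma~\ref{lem:conc}, $DM$ is Lipschitz with constant $2N_i/N$. For $\|x\|\leq r_0$, \eqref{eq:cond} and~\eqref{eq:perturb} then give
\[
DM_N(x)\succeq(a-2r_0N_i/N-\varepsilon)I\succeq(a/10)I .
\]
Thus $M_N$ has at most one zero in the ball of radius $r_0$. Moreover $DM_N\preceq V_NI$, because $w$ decreases. The eigenvalues of $Dh_N$ at such a zero therefore lie in $[0,1)$.

For existence and convergence, we use the standard descent property of mean shift~\cite{CM02}. Let $\rho'=w$ and $G_N(x)=N^{-1}\sum_n\rho(\|Y_n-x\|^2)$. The concavity of $\rho$ gives
\[
G_N(h_N(x))\leq G_N(x)-V_N(x)\|h_N(x)-x\|^2 .
\]
A sequence of iterates started in the ball stays in this compact set, so that its increments tend to $0$. All its accumulation points are then fixed points. As there is at most one fixed point, the sequence converges to it.
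\end{IEEEproof}

Proposition~\ref{prop:finite} assumes no moment, and its numerical constants depend on neither $d$, $p$ nor $K$. If the data are scaled so that $\E\|X_n\|^2\leq1$, Jensen's inequality gives $a_i\geq e^{-3/2}N_i/N$. In all cases,
\[
\varepsilon_i\leq\eta+\omega(\Delta_i/4)+\max_n\Pb[\|X_n\|>\Delta_i/4].
\]
Suppose that the moments of order $p-1$ of the noise are bounded and that $a_i$ is bounded below. For fixed $p$ and $\gamma$, the error is then
\[
O\big(N^{-1/2}+\Delta_i^{1-p}\big),
\]
and, for large $N$, the radius $R$ may be taken proportional to $\Delta_i$.

When $p\leq d$, no valid kernel has a smaller order of bias. Indeed, Proposition~\ref{prop:main} forces $w(u)\geq w(1)u^{-p/2}$ for $u\geq1$. For two noiseless clusters at distance $\Delta\geq2$, a fixed point $x$ satisfies $N_1\|\Psi(x-\theta_1)\|=N_2\|\Psi(x-\theta_2)\|$. If $\|x-\theta_1\|\leq1$, it follows that
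\[
\|x-\theta_1\|\geq\frac{N_2\,w(1)}{N_1\sup w}\,(\Delta+1)^{1-p}.
\]

\subsection{Fixed points far from the centroids}

Property~\eqref{eq:valid} does not rule out fixed points between the clusters, since these move away when the separation grows. The next result shows when none of them can be stable.

\begin{Proposition}\label{prop:global}
Consider the kernel~\eqref{eq:student} and assume that $K\leq p$ or $d<p$. Suppose that the $B_n$ are identically distributed within each cluster, that $\E\|X_n\|^p<\infty$, and that $N_k/N\to\alpha_k>0$ for each $k$. There exists $\Delta_0$, which does not depend on the centroids, with the following property. If $\min_i\Delta_i\geq\Delta_0$, then almost surely, for all large $N$, the function $h_N$ has exactly $K$ stable fixed points in $\R^d$. They satisfy~\eqref{eq:error} with $\gamma=N^{-2}$, and all the other fixed points are unstable.
\end{Proposition}

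\begin{IEEEproof}
Let $\alpha=\min_k\alpha_k$. Choose $\delta\in(0,1/(4K))$ small enough and $R\geq1$ large enough that
\begin{equation}\label{eq:delta}
\frac{p\,(1-(2K+1)\delta)^2r^2}{p+(1+\delta)^2r^2}\geq p-\frac12\quad\text{for all }r\geq R .
\end{equation}
By the strong law of large numbers, we can increase $R$ so that two properties hold almost surely for large $N$. First, each cluster has at least $\alpha N/2$ sensors with $\|X_n\|\leq\delta R$. Second,
\begin{equation}\label{eq:tail}
\frac1N\sum_{n:\,\|X_n\|>\delta R}\|X_n\|^p\leq\frac\alpha2\,3^{-p/2}\delta^{p+1}.
\end{equation}
This $R$ does not depend on the centroids. For $\gamma=N^{-2}$, conditions~\eqref{eq:cond} hold with this $R$ once $\Delta_0\geq2R$ and $N$ are large enough. By Proposition~\ref{prop:finite} and the Borel--Cantelli lemma, each of the $K$ balls of radius $R$ eventually contains exactly one fixed point, which is stable.

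Let $x$ be any other fixed point. Write $\theta_k-x=r_ke_k$ with $\|e_k\|=1$, and set $r=\min_kr_k>R$. Call sensor $n$ regular if $\|X_n\|\leq\delta r$. Let $W_k$ be the contribution of the regular sensors of cluster $k$ to $V_N(x)$, let $W=\sum_kW_k$, and let $\beta$ be the proportion of sensors that are not regular. The nearest cluster gives
\[
W\geq\frac\alpha2\,w(4r^2)\geq\frac\alpha2\,(3r^2)^{-p/2},
\]
so that $\beta\leq\delta W$ by~\eqref{eq:tail}. Since $M_N(x)=0$ and $\|\Psi\|\leq1$,
\[
\Big\|\sum_kW_kr_ke_k\Big\|\leq\delta rW+\beta\leq2\delta\sum_kW_kr_k .
\]
Let $j$ maximize $W_kr_k$. Then $e_j$ is within distance $2K\delta$ of the subspace $H$ spanned by the other $e_k$, and $\dim H\leq\min(K-1,d)\leq p-1$.

Let $\Pi$ be the orthogonal projection onto $H$. For a regular sensor of cluster $k$, the vector $z=x-Y_n$ satisfies $\|z\|\leq(1+\delta)r_k$ and $\|\Pi z\|\geq(1-(2K+1)\delta)r_k$. By~\eqref{eq:delta},
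\[
\operatorname{tr}\big(\Pi\,D\Psi(z)\big)=w(\|z\|^2)\Big(\dim H-\frac{p\|\Pi z\|^2}{p+\|z\|^2}\Big)\leq-\frac12w(\|z\|^2).
\]
For any other sensor, this trace is at most $K$, because $\|D\Psi\|\leq1$. Hence
\[
\operatorname{tr}\big(\Pi\,DM_N(x)\big)\leq-W/2+K\delta W<0 .
\]
The matrix $DM_N(x)$ has a negative eigenvalue, and $Dh_N(x)$ has an eigenvalue greater than $1$.
\end{IEEEproof}

The assumption on $K$ is sharp, and no other nonincreasing valid kernel does better. Let $p\leq d$, and place $p+1$ noiseless clusters of equal sizes at the vertices of a regular simplex with circumradius $\sqrt u$. The center of the simplex is a fixed point. There, $Dh_N$ is $-2uw'(u)/(pw(u))$ times the orthogonal projection onto the directions of the simplex. This factor lies in $[0,1)$ whenever $\ell'(u)>0$, which happens for arbitrarily large $u$ by Proposition~\ref{prop:main}. The center is then a spurious stable fixed point. By the implicit function theorem, it persists when further clusters are added far enough away.

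\section{Consequences for clustering algorithms}\label{sec:algo}

The algorithm CENTREx of~\cite{PDS17} estimates a centroid by iterating $h_N$ from one of the measurement vectors. Changing the kernel leaves the form of this iteration unchanged. The conclusion of Proposition~\ref{prop:finite} holds for all starting points at once, and therefore also for starting points taken from the data. Under~\eqref{eq:cond}, every $Y_n$ with $n\in\Ccl_i$ and $\|X_n\|\leq R$ thus leads to the same estimate $\widehat\theta_i$.

The ring of the introduction shows that the choice of the kernel matters at moderate interference levels. Let $d=2$, and let the noise $X$ be the sum of a standard Gaussian vector and an independent vector $A(\cos\varphi,\sin\varphi)$ with uniform phase. The Wald kernel is $e^{-u/4}$. For one cluster and $N\to\infty$, its fixed points are the critical points of
\[
\E\big[e^{-\|x-X\|^2/4}\big]=\tfrac23\,e^{-(A^2+\|x\|^2)/6}\,I_0(A\|x\|/3),
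\]
where $x$ is the offset from the centroid and $I_0$ is the modified Bessel function. Near $0$, this function is proportional to $1+(A^2-6)\|x\|^2/36+O(\|x\|^4)$, and it vanishes at infinity. As soon as $A^2>6$, the centroid is unstable and is surrounded by a circle of spurious fixed points. With the kernel $w_2$, or with~\eqref{eq:student} for $p=2$, the centroid is the only fixed point for every amplitude $A$.

\section{Conclusion \& perspectives}\label{sec:conclusion}

We have shown that the fixed-point theorem of~\cite{PDS17} needs neither Gaussianity nor unimodality. For noise in $\Ecl_p$ with $p\leq d$, a single monotonicity condition characterizes the kernels for which it holds. The same condition determines the smallest possible order of the bias and the largest number of clusters for which spurious stable fixed points can be excluded.

Several questions remain. For $p=d+1$, we have found the critical decay of the kernel but not a full characterization. Proposition~\ref{prop:finite} is meant for separations at least comparable to the norm of the noise, whereas moment methods work at much smaller separations when the noise is known to be Gaussian~\cite{WY20}. Finally, our results concern the function $h_N$ only. The marking and fusion tests of~\cite{PDS17} are calibrated for Gaussian noise and would have to be adapted, and we have not analyzed the exchange of partial sums in the decentralized algorithm.

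\appendices

\section{Averages over ellipsoids}\label{app:ellipsoids}

Throughout this appendix, $B$ is a fixed $d\times p$ matrix, $S=BB^\T$ and $x\in\R^d$. We first construct a change of variables on the sphere, and then derive two lemmas from it.

Let $c\geq0$. For $\xi=(\xi_0,\xi')$ and $\zeta=(\zeta_0,\zeta')$ in $\R\times\R^p$, set
\[
L\xi=\xi_0x-B\xi',\qquad J(\xi,\zeta)=\xi_0\zeta_0-\ip{\xi'}{\zeta'},\qquad Q(\xi,\zeta)=c\,\xi_0\zeta_0+\ip{L\xi}{L\zeta}.
\]
Suppose that $\lambda\geq0$ and $b\in\R^p$ satisfy
\begin{equation}\label{eq:eigen}
\|b\|<1,\qquad Q((1,b),\cdot)=\lambda J((1,b),\cdot).
\end{equation}
We shall use such a pair in two cases.

\emph{Case A.} There exists $\lambda>0$ with $c/\lambda+x^\T(\lambda I+S)^{-1}x=1$. Set $y=(\lambda I+S)^{-1}x$ and $b=B^\T y$. Then $L(1,b)=\lambda y$, so that
\[
Q((1,b),\xi)=(c+\lambda\ip{x}{y})\xi_0-\lambda\ip{b}{\xi'}=\lambda J((1,b),\xi).
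\]
Moreover, $1-\|b\|^2=c/\lambda+\lambda\|y\|^2>0$.

\emph{Case B.} We have $c=0$ and $x=Bb$ with $\|b\|<1$. Then~\eqref{eq:eigen} holds with $\lambda=0$.

Given~\eqref{eq:eigen}, let $t_0=(1-\|b\|^2)^{-1/2}$ and $f_0=t_0(1,b)$, so that $J(f_0,f_0)=1$. The form $-J$ is positive definite on the hyperplane $J(f_0,\cdot)=0$. Choose a basis $f_1,\ldots,f_p$ of this hyperplane that is orthonormal for $-J$ and orthogonal for $Q$. Let $q_j=Q(f_j,f_j)\geq0$, and let $t_j$ be the coordinate of index $0$ of $f_j$. By checking on the basis $f_0,\ldots,f_p$, we see that
\begin{equation}\label{eq:diag}
Q(f_0,\cdot)=\lambda J(f_0,\cdot),\qquad Q(f_j,\cdot)=-q_jJ(f_j,\cdot)\quad(1\leq j\leq p).
\end{equation}

For a unit vector $\sigma\in\R^p$, set $\xi(\sigma)=f_0+\sum_j\sigma_jf_j$. We have $J(\xi(\sigma),\xi(\sigma'))=1-\ip{\sigma}{\sigma'}$. Taking $\sigma'=\sigma$ shows that
\[
\xi(\sigma)=t(\sigma)\,(1,T(\sigma)),\qquad t(\sigma)=t_0+\sum_{j=1}^pt_j\sigma_j,\qquad\|T(\sigma)\|=1 .
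\]
The identity $J(f_0,\xi(\sigma))=1$ gives
\begin{equation}\label{eq:t}
1/t(\sigma)=t_0\big(1-\ip{b}{T(\sigma)}\big)>0 .
\end{equation}
The map $T$ is a smooth bijection of the sphere, since every vector $(1,\sigma')$ with $\|\sigma'\|=1$ has exactly one multiple of the form $\xi(\sigma)$. It satisfies
\[
\|T(\sigma)-T(\sigma')\|^2=\frac{\|\sigma-\sigma'\|^2}{t(\sigma)t(\sigma')}.
\]
It is therefore conformal with dilation $1/t$, and its Jacobian is $t^{1-p}$. For every continuous $g$,
\begin{equation}\label{eq:change}
\E[g(U)]=\E\big[g(T(U))\,t(U)^{1-p}\big].
\end{equation}
This also holds for $p=1$, where the sphere consists of two points.

Finally, $x-BT(\sigma)=L\xi(\sigma)/t(\sigma)$ and $c+\|x-BT(\sigma)\|^2=q(\sigma)/t(\sigma)^2$, where $q(\sigma)=\lambda+\sum_jq_j\sigma_j^2$. Hence~\eqref{eq:change} yields
\begin{equation}\label{eq:repr}
m_B(x)=\E\Big[\Phi(U)\Big(Lf_0+\sum_{j=1}^pU^j\,Lf_j\Big)\Big],\qquad\Phi=t^{-p}\,w(q/t^2-c),
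\end{equation}
where $U^1,\ldots,U^p$ are the coordinates of $U$. The benefit of this representation is that $q$ is even in each coordinate, while $t$ is affine.

\begin{Lemma}\label{lem:key}
If $\ell(u)=u^{p/2}w(u)$ is strictly increasing, then $\ip{m_B(x)}{x}>0$ for every $B$ and every $x\neq0$.
\end{Lemma}

\begin{IEEEproof}
Take $c=0$, and let $s_0=\inf\{\|b\|^2:Bb=x\}\in(0,\infty]$. As $\lambda$ goes from $0$ to $\infty$, the quantity $x^\T(\lambda I+S)^{-1}x$ decreases continuously from $s_0$ to $0$. Thus Case A applies if $s_0>1$, and Case B applies if $s_0<1$.

In both cases, let $e=(1,0)$, so that $Le=x$ and $J(f_j,e)=t_j$. By~\eqref{eq:diag}, we have $\ip{Lf_0}{x}=\lambda t_0$ and $\ip{Lf_j}{x}=-q_jt_j$ for $j\geq1$. Therefore,
\begin{equation}\label{eq:signs}
\ip{m_B(x)}{x}=\lambda t_0\,\E[\Phi(U)]-\sum_{j=1}^pq_j\,\E[\Phi(U)\,t_jU^j].
\end{equation}
For a fixed value of $q$, $\Phi$ is a strictly decreasing function of $t$. Indeed, it equals $q^{-p/2}\ell(q/t^2)$ if $q>0$, and $t^{-p}w(0)$ if $q=0$. Let $\widetilde U$ be obtained from $U$ by changing the sign of $U^j$. Then $q(\widetilde U)=q(U)$ and $t(U)-t(\widetilde U)=2t_jU^j$. Consequently,
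\[
\E[\Phi(U)\,t_jU^j]=\tfrac12\,\E\big[(\Phi(U)-\Phi(\widetilde U))\,t_jU^j\big]\leq0,
\]
with strict inequality if $t_j\neq0$. All the terms in~\eqref{eq:signs} thus contribute nonnegatively.

In Case B, we have $e=t_0f_0-\sum_{j\geq1}t_jf_j$ and $0<\|x\|^2=Q(e,e)=\sum_{j\geq1}q_jt_j^2$. Some $q_jt_j$ is nonzero, and~\eqref{eq:signs} is positive.

In Case A, let $w_*(x)=\min_{\|\sigma\|=1}w(\|x-B\sigma\|^2)>0$. By~\eqref{eq:t} and~\eqref{eq:change},
\[
\E[\Phi(U)]=t_0\,\E\big[w(\|x-BU\|^2)(1-\ip{b}{U})\big]\geq t_0\,w_*(x).
\]
Since $\lambda t_0^2=\|y\|^{-2}$, we obtain
\begin{equation}\label{eq:outside}
\ip{m_B(x)}{x}\geq w_*(x)/\|y\|^2>0 .
\end{equation}

It remains to treat $s_0=1$. Then $x$ lies in the range of $S$, and Case A applies to $sx$ for every $s>1$. The corresponding vector $y$ satisfies $\|y\|\leq s\|S^+x\|$, where $S^+$ is the pseudo-inverse of $S$. Applying~\eqref{eq:outside} to $sx$ and letting $s\downarrow1$ gives $\ip{m_B(x)}{x}\geq w_*(x)/\|S^+x\|^2>0$.
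\end{IEEEproof}

\begin{Lemma}\label{lem:student}
Let $w$ be the kernel~\eqref{eq:student} and let $\kappa=\det(I+S/p)^{-3/2}$. For all $x$, we have $v_B(x)\geq\kappa w(\|x\|^2)$ and
\[
\ip{m_B(x)}{x}\geq\kappa w(\|x\|^2)\|x\|^2,\qquad\|v_B(x)x-m_B(x)\|\leq\big(v_B(x)-\kappa w(\|x\|^2)\big)\|x\| .
\]
\end{Lemma}

\begin{IEEEproof}
By continuity, we may assume that $x\neq0$. Take $c=p$. Case A applies, with $p\leq\lambda\leq p+\|x\|^2$. Now $\Phi=p^{p/2}q^{-p/2}$ is even in each coordinate, so that only the term $Lf_0=t_0\lambda y$ remains in~\eqref{eq:repr}. On the sphere, $q(\sigma)=\sum_j(\lambda+q_j)\sigma_j^2$. Computing the volume of the ellipsoid $\sum_j(\lambda+q_j)z_j^2\leq1$ in polar coordinates gives
\[
\E[q(U)^{-p/2}]=\prod_{j=1}^p(\lambda+q_j)^{-1/2}.
\]

To evaluate this product, consider the form $Q-\lambda J$. On the hyperplane $\xi_0=0$, its matrix is $\lambda I+B^\T B$. The vectors $f_j-(t_j/t_0)f_0$, for $1\leq j\leq p$, lie in this hyperplane. By~\eqref{eq:diag}, their Gram matrix for $Q-\lambda J$ is diagonal, with entries $\lambda+q_j$. Their determinant in $\R^p$ is $\pm1/t_0$, because the matrix with columns $f_0,\ldots,f_p$ preserves $J$ and so has determinant $\pm1$. Thus $\prod_j(\lambda+q_j)=t_0^{-2}\lambda^p\det(I+S/\lambda)$, and
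\begin{equation}\label{eq:closed}
m_B(x)=t_0^2\,(p/\lambda)^{p/2}\det(I+S/\lambda)^{-1/2}\,(I+S/\lambda)^{-1}x .
\end{equation}

Use coordinates in an orthonormal eigenbasis of $S$. Since $t_0\geq1$ and $p\leq\lambda\leq p+\|x\|^2$, formula~\eqref{eq:closed} reads $m_B(x)_j=\mu_jx_j$ with $\mu_j\geq\kappa w(\|x\|^2)$. This proves the bound on $\ip{m_B(x)}{x}$. The distribution of $BU$ depends only on $S$, as its characteristic function shows. It is therefore invariant under a change of sign of any coordinate. As $w$ decreases,
\[
(v_B(x)-\mu_j)x_j=\E\big[w(\|x-BU\|^2)(BU)_j\big]
\]
is zero or has the sign of $x_j$. Hence $0\leq v_B(x)-\mu_j\leq v_B(x)-\kappa w(\|x\|^2)$ whenever $x_j\neq0$. The two other bounds follow.
\end{IEEEproof}

\section{The unimodal case}\label{app:anderson}

We use Anderson's inequality~\cite{Anderson55} in the following form. If $X$ has an even density with convex superlevel sets, and if $C$ is convex and symmetric about $0$, then $\Pb[sx-X\in C]$ is nonincreasing in $s\geq0$.

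\begin{Lemma}\label{lem:anderson}
If $p\geq d+2$, then $\ip{m_B(x)}{x}>0$ for every kernel, every $B$ and every $x\neq0$.
\end{Lemma}

\begin{IEEEproof}
The vector $BU$ is distributed as $X=S^{1/2}U'$, where $U'$ consists of the first $d$ coordinates of $U$. The density of $U'$ is proportional to $(1-\|z\|^2)^{(p-d-2)/2}$ on the unit ball, so that Anderson's inequality applies to $X$ when $S$ is invertible. Let $\widetilde w\geq0$ be continuous, with primitive $\widetilde\rho$. Integrating the inequality over balls shows that $\E[\widetilde\rho(\|sx-X\|^2)]$ is nondecreasing in $s\geq0$. Differentiation at $s=1$ gives
\[
\E\big[\widetilde w(\|x-X\|^2)\ip{x-X}{x}\big]\geq0 .
\]
By continuity, this also holds for singular $S$. Let $w_*>0$ be the minimum of $w(\|x-z\|^2)$ over the support of $X$. Taking $\widetilde w=\max(w-w_*,0)$ yields $\ip{m_B(x)}{x}\geq w_*\|x\|^2$.
\end{IEEEproof}

\section{Uniform deviations}\label{app:conc}

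The argument below is the usual one for kernel mean embeddings~\cite{Gretton12}. It uses McDiarmid's inequality~\cite{McDiarmid89}: if a function $G$ of $N$ independent variables changes by at most $c$ when one variable is changed, then $\Pb[G>\E G+s]\leq\exp(-2s^2/(Nc^2))$.

\begin{Lemma}\label{lem:conc}
Let $w$ be the kernel~\eqref{eq:student}, with $p\geq2$. Then $\omega\leq1$, $\omega(r)\leq p(1+r^2/p)^{(1-p)/2}$ for $r\geq0$, and $D\Psi$ is Lipschitz with constant $2$. With probability at least $1-\gamma$, the three quantities
\[
|V_N-\E V_N|,\qquad\|M_N-\E M_N\|,\qquad\|DM_N-\E DM_N\|
\]
are bounded by $\eta$ on all of $\R^d$.
\end{Lemma}

\begin{IEEEproof}
Let $Z$ be a standard Gaussian vector in $\R^d$, let $\Gamma$ be an independent variable distributed as $\chi^2_p/p$, and let $\Omega=\sqrt\Gamma Z$. Write $\E'$ for the expectation over these auxiliary variables. Since $w(u)=\E'[e^{-\Gamma u/2}]$,
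\begin{gather*}
w(\|z\|^2)=\E'[\cos\ip{\Omega}{z}],\qquad\Psi(z)=\E'[\Gamma^{-1/2}Z\sin\ip{\Omega}{z}],\\
D\Psi(z)=\E'[ZZ^\T\cos\ip{\Omega}{z}].
\end{gather*}
The last formula gives $\|D\Psi\|\leq1$. By the Cauchy--Schwarz inequality, it also shows that $D\Psi$ is Lipschitz with constant $\sqrt3\,\E'[\sqrt\Gamma]\leq2$. Furthermore, $\|\Psi(z)\|\leq\|z\|/(1+\|z\|^2/2)\leq1$. The decay of $\omega$ follows from $\|z\|\leq\sqrt{p+\|z\|^2}$ and from
\[
D\Psi(z)=w(\|z\|^2)\Big(I-\frac{p\,zz^\T}{p+\|z\|^2}\Big).
\]

Let $\varphi_N$ be the empirical characteristic function of $Y_1,\ldots,Y_N$ minus its expectation, and set
\[
G=\E'\Big[\big(\sqrt3+\Gamma^{-1/2}\big)\,\E'\big[\,|\varphi_N(\Omega)|^2\,\big|\,\Gamma\,\big]^{1/2}\Big].
\]
Test the above representations against a unit vector and apply the Cauchy--Schwarz inequality in $Z$. This bounds each of the three deviations by $G$, uniformly in $x$.

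We have $\E'[\Gamma^{-1/2}]=\sqrt\pi$ for $p=2$, and $\E'[\Gamma^{-1/2}]\leq\sqrt{p/(p-2)}\leq\sqrt3$ for $p\geq3$. Hence $\E'[\sqrt3+\Gamma^{-1/2}]\leq4$. By independence, $\E|\varphi_N|^2\leq1/N$ at every frequency, so that $\E G\leq4/\sqrt N$. Changing one $Y_n$ changes $\varphi_N$ by at most $2/N$, and therefore $G$ by at most $8/N$. McDiarmid's inequality gives $\Pb[G>\eta]\leq\gamma$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{PDS17} D.~Pastor, E.~Dupraz, and F.-X.~Socheleau, ``Decentralized clustering based on robust estimation and hypothesis testing,'' arXiv:1706.03537, 2017.

\bibitem{FH75} K.~Fukunaga and L.~Hostetler, ``The estimation of the gradient of a density function, with applications in pattern recognition,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~32--40, 1975.

\bibitem{CM02} D.~Comaniciu and P.~Meer, ``Mean shift: a robust approach toward feature space analysis,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~24, pp.~603--619, 2002.

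\bibitem{DPS18} E.~Dupraz, D.~Pastor, and F.-X.~Socheleau, ``Decentralized clustering on compressed data without prior knowledge of the number of clusters,'' arXiv:1807.04566, 2018.

\bibitem{PDHA26} D.~Pastor, E.~Dupraz, I.~Hbilou, and G.~Ansel, ``A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters,'' arXiv:2604.01943, 2026.

\bibitem{HFS17} K.~Huang, X.~Fu, and N.~D.~Sidiropoulos, ``On convergence of Epanechnikov mean shift,'' arXiv:1711.07441, 2017.

\bibitem{ACSW15} M.~Azizyan, Y.-C.~Chen, A.~Singh, and L.~Wasserman, ``Risk bounds for mode clustering,'' arXiv:1505.00482, 2015.

\bibitem{FD82} D.~A.~Freedman and P.~Diaconis, ``On inconsistent M-estimators,'' \emph{Ann. Statist.}, vol.~10, pp.~454--461, 1982.

\bibitem{Mizera94} I.~Mizera, ``On consistent M-estimators: tuning constants, unimodality and breakdown,'' \emph{Kybernetika}, vol.~30, pp.~289--300, 1994.

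\bibitem{Anderson55} T.~W.~Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~170--176, 1955.

\bibitem{TT00} K.~S.~Tatsuoka and D.~E.~Tyler, ``On the uniqueness of S-functionals and M-functionals under nonelliptical distributions,'' \emph{Ann. Statist.}, vol.~28, pp.~1219--1243, 2000.

\bibitem{KT01} J.~T.~Kent and D.~E.~Tyler, ``Regularity and uniqueness for constrained M-estimates and redescending M-estimates,'' \emph{Ann. Statist.}, vol.~29, pp.~252--265, 2001.

\bibitem{KT91} J.~T.~Kent and D.~E.~Tyler, ``Redescending M-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~19, pp.~2102--2119, 1991.

\bibitem{Kellogg29} O.~D.~Kellogg, \emph{Foundations of Potential Theory}. Springer, 1929.

\bibitem{McCullagh96} P.~McCullagh, ``M\"obius transformation and Cauchy parameter estimation,'' \emph{Ann. Statist.}, vol.~24, pp.~787--808, 1996.

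\bibitem{Green35} G.~Green, ``On the determination of the exterior and interior attractions of ellipsoids of variable densities,'' \emph{Trans. Cambridge Philos. Soc.}, vol.~5, 1835.

\bibitem{WY20} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, pp.~1981--2007, 2020.

\bibitem{Gretton12} A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~723--773, 2012.

\bibitem{McDiarmid89} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.

\end{thebibliography}

\end{document}
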